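# Gradient Boosting for Conditional Random Fields with a Sharp Global Mixing Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a separable upper bound on the loss of a conditional random field (CRF) that adapts to the current model and holds for steps of every size. Chen, Singh and Guestrin used Markov chain mixing rates to bound the Hessian of a tree-shaped CRF, which controls the loss only for infinitesimal steps. We read mixing rates as percolation probabilities. Their weight is then twice the mean size of a cluster, and we prove that the moment generating function of that size controls the loss globally. The bound holds on every factor graph, including loopy and higher-order ones. On trees, its quadratic term is never larger than theirs, and for node updates it is best possible at every step size. We also determine, up to a constant factor, the worst-case radius within which a quadratic model is reliable. The resulting boosting algorithm decreases the loss without line search and converges to the infimum over the span of the base learners.

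## 1 Introduction

Conditional random fields [15] model dependent outputs through potential functions, and gradient boosting can learn those functions from data. A second-order base learner, such as a regression tree, needs an objective that is a sum over positions. The CRF loss does not have this form, so one looks for a separable upper bound.

Chen, Singh and Guestrin [6] proposed an adaptive bound for tree-shaped models. Their Theorems 4.1 and 4.2 compute weights $\gamma_i$ from the mixing rates of the current model such that

$$l(\phi+\delta)\le l(\phi)+\sum_i\Big[g_i\delta_i+\tfrac12\gamma_ih_i\delta_i^2\Big]+o(\|\delta\|^2).\tag{1}$$

Here $g$ is the gradient and $h$ is the diagonal of the Hessian. Their convergence proof (Theorem 4.3 there) drops the last term, although boosting takes finite steps. They leave loopy models as an open problem.

We remove both the remainder and the restriction to trees. For every factor graph and every $\delta$, we prove

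$$l(\phi+\delta)\le l(\phi)+\sum_i\Big[g_i\delta_i+h_i\,\mathbb E\,\frac{e^{2N_i|\delta_i|}-1-2N_i|\delta_i|}{2N_i}\Big],$$

where $N_i$ is the size of a percolation cluster defined by the mixing rates. On trees $2\,\mathbb EN_i\le\gamma_i$, so (1) follows by letting $\delta\to0$. A block version improves the quadratic term by up to a further factor of two. For node updates on any tree, both versions are asymptotically attained at every step size.

The remainder in (1) matters. If the mean cluster sizes are at most $\Gamma$, we bound it by a separable cubic for steps up to $1/(8\Gamma^2)$. At steps below $5/\Gamma^2$, it can already exceed the quadratic term by a factor exponential in the number of nodes.

## 2 Overview of Method

**Model Formalization** Fix an input $x$ and omit it from the notation. The output is $y=(y_v)_{v\in V}$, with $n=|V|$ variables and $K\ge2$ labels. The *factors* form a family of nonempty subsets of $V$ that includes all singletons. The model is

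$$P(y)\propto\exp\sum_A\phi_A(y_A),$$

with real-valued potentials, and $Y$ denotes a sample from it. The model is *pairwise* if its factors are the nodes and edges of a graph, and *tree-shaped* if that graph is a tree. A coordinate $i=(A,a)$ consists of a factor and a labeling of it. Put $\mu_i(y)=\mathbf 1(y_A=a)$ and $p_i=\mathbb E\mu_i(Y)$.

**Training Objective** The loss on an example is $l(\phi)=-\ln P(y)$. The objective $L(\phi)$ is the sum of these losses over a finite data set $\mathcal D$, plus a regularizer $\Omega(\phi)$.

Let $\mathcal U$ be the set of factors being updated. An update consists of functions $\delta_A(a)=\delta_{(A,a)}$, with $\delta_A=0$ for $A\notin\mathcal U$. Sums over $i=(A,a)$ range over $A\in\mathcal U$. Writing $F=\sum_A\delta_A(Y_A)$, we have exactly

$$l(\phi+\delta)=l(\phi)+\sum_ig_i\delta_i+\rho(\delta),\qquad g_i=p_i-\mu_i(y),\qquad\rho(\delta)=\ln\mathbb Ee^{F-\mathbb EF}.\tag{2}$$

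The Hessian is $\mathbf H_{ij}=\operatorname{Cov}(\mu_i,\mu_j)$, with diagonal $h_i=p_i(1-p_i)$.

**Challenges for Finite Steps** An update changes the mixing rates, so a bound on $\mathbf H$ at $\phi$ need not hold along the step. Comparing the old and new distributions directly costs a factor exponential in $n$. Taking the worst case over all node potentials gives up adaptivity.

**Our Approach** We measure how far an update can move one marginal. The density of the new marginal of $Y_A$ with respect to the old one is

$$q_A(a)=\mathbb E[e^F\mid Y_A=a]\,/\,\mathbb Ee^F.$$

Write $\operatorname{osc}f=\max f-\min f$. Choose *scales* $w_A>0$ for $A\in\mathcal U$, and put $w_A=0$ otherwise. The main case is that of *unit scales*, $w_A=\mathbf 1(A\in\mathcal U)$.

**Lemma 2.1.** *For $A\in\mathcal U$, let $N_A\ge1$ be a bounded random variable, and put*

$$M_A(s)=\mathbb Ee^{sN_A},\qquad\Psi_A(s)=\int_0^s(M_A(r)-1)\,dr=\mathbb E\,\frac{e^{sN_A}-1-sN_A}{N_A}.$$

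*Suppose that for all $t\ge0$, all updates $\delta$ and all $A\in\mathcal U$,*

$$\operatorname{osc}\delta_C\le tw_C\ \text{ for every factor }C\quad\Longrightarrow\quad\frac{\max q_A}{\min q_A}\le M_A(tw_A).\tag{3}$$

*Then every update $\delta$ satisfies both*

$$\rho(\delta)\le\frac12\sum_{i=(A,a)}h_i\,\Psi_A(2|\delta_i|),\tag{4}$$

$$\rho(\delta)\le\sum_{A\in\mathcal U}\operatorname{Var}\big(\delta_A(Y_A)\big)\,\frac{\Psi_A(\operatorname{osc}\delta_A)}{(\operatorname{osc}\delta_A)^2}.\tag{5}$$

*A constant $\delta_A$ contributes zero to (5).*

The proof is in Appendix A. The hypothesis depends only on the largest scaled oscillation, yet each term of the conclusions depends only on its own part of the update. It remains to establish (3).

## 3 Upper Bound Derivation using Percolation of Mixing Rates

We follow a change of labels as it passes from one factor to the next. For a sequence of factors $\omega=(A_0,\dots,A_\ell)$, put

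$$D_\omega=A_0\cup\dots\cup A_{\ell-1},\qquad B_\omega=A_\ell\setminus D_\omega,\qquad w_\omega=w_{A_\ell}.$$

We call $B_\omega$ the *block* of $\omega$. *Walks* are defined recursively. Each one-term sequence $(A)$ is a walk, called a root. The children of a walk $\omega$ are the walks $(\omega,C)$ with $C\ne A_\ell$ and $C\cap B_\omega\ne\emptyset$. The blocks along a walk are disjoint, so its factors are distinct and there are finitely many walks.

A *cavity model* at $\omega$ is a CRF on $V\setminus D_\omega$ obtained in two steps. First delete the factors $A_0,\dots,A_\ell$. Then, in each remaining factor, freeze the variables in $D_\omega$ to some labels. Different factors may use different labels for the same variable.

Given a cavity model, put $A_\ell$ back with its variables in $D_\omega$ frozen to $c$, and let $P^c$ be the resulting law of $Y_{B_\omega}$. The *mixing rate* of a non-root walk is

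$$\theta_\omega=\max\|P^c-P^{c'}\|_{tv},$$

where the maximum is over cavity models at $\omega$ and labelings $c,c'$. For roots, put $\theta_\omega=1$. The upper bounds on the loss below remain valid if the rates are replaced by larger numbers in $[0,1]$.

**Lemma 3.1.** *In a pairwise CRF, let $\omega$ end in the edge $\{v,s\}$, with $B_\omega=\{s\}$.*

*(a) On a tree, $\theta_\omega$ equals*

$$\theta_{v\to s}=\max_{c,c'}\|P(Y_s\mid Y_v=c)-P(Y_s\mid Y_v=c')\|_{tv}.$$

*This is at most the rate $\alpha_{v,s}=1-\sum_j\min_cP(Y_s=j\mid Y_v=c)$ used in [6].*

*(b) On any graph, $\theta_\omega\le\min\{\tanh(\Delta_{vs}/4),\pi_s\}$. Here $\Delta_{vs}=\max_{c,c'}\operatorname{osc}(\phi_{vs}(c,\cdot)-\phi_{vs}(c',\cdot))$, and $\pi_s$ is the largest total variation distance between two conditional laws of $Y_s$ given all its neighbors.*

The proof is in Appendix B.

Declare each walk *open* independently with probability $\theta_\omega$. A walk is *reached* if all its proper prefixes are open. Define

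$$N_A=\frac1{w_A}\sum_{\substack{\omega\text{ starts at }A\\ \omega\text{ reached}}}w_\omega,\qquad\nu_A=\mathbb EN_A.\tag{6}$$

On a tree with unit scales, this has a simple meaning. Grow a cluster from $A$, crossing each outward edge $v\to s$ with probability $\theta_{v\to s}$. For node updates, $N_A$ counts the nodes in the cluster. For edge updates, it counts the edges that touch the cluster.

**Theorem 3.1.** *For every CRF, the variables (6) satisfy (3).*

*Proof.* Fix $t$ and an update with $\operatorname{osc}\delta_C\le tw_C$ for all $C$. Starting from the childless walks, define

$$Q_\omega=\prod_{\omega'\text{ child of }\omega}R_{\omega'},\qquad R_\omega=e^{tw_\omega}(1-\theta_\omega+\theta_\omega Q_\omega).\tag{7}$$

By independence, $R_{(A)}=M_A(tw_A)$.

In a model with deleted or frozen factors, let $F$ denote the sum of the updates of the factors present. Each update uses the same frozen labels as its factor. We claim that in every cavity model at $\omega$,

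$$u(b)=\mathbb E[e^F\mid Y_{B_\omega}=b]\quad\text{satisfies}\quad\max u/\min u\le Q_\omega.\tag{8}$$

We use induction from the childless walks upward. If $\omega$ has no children, no remaining factor meets $B_\omega$, so $u$ is constant.

Otherwise, let $C_1,\dots,C_m$ be the factors that extend $\omega$. They are exactly the remaining factors that meet $B_\omega$. Fix labelings $b,b'$ of $B_\omega$. For $0\le j\le m$, form a hybrid model on $V\setminus(D_\omega\cup B_\omega)$ in which $C_1,\dots,C_j$ use the labels $b$ and $C_{j+1},\dots,C_m$ use $b'$. Let $u_j$ be the expectation of $e^F$ in this model. Then $u_m=u(b)$ and $u_0=u(b')$.

Hybrids $j$ and $j-1$ differ only in the frozen labels of $C_j$, which we call $c$ and $c'$. Deleting $C_j$ from either gives the same cavity model at $\omega'=(\omega,C_j)$. Let $\tilde u$ be its function in (8). Restoring $C_j$ does not change the conditional law given $Y_{B_{\omega'}}$, so

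$$u_j=\mathbb E_{P^c}\big[e^{\delta_{C_j}(c,\cdot)}\tilde u\big],\qquad u_{j-1}=\mathbb E_{P^{c'}}\big[e^{\delta_{C_j}(c',\cdot)}\tilde u\big].\tag{9}$$

By the induction hypothesis,

$$\mathbb E_{P^c}\tilde u-\mathbb E_{P^{c'}}\tilde u\le\theta_{\omega'}\operatorname{osc}\tilde u\le\theta_{\omega'}(Q_{\omega'}-1)\min\tilde u\le\theta_{\omega'}(Q_{\omega'}-1)\,\mathbb E_{P^{c'}}\tilde u.$$

Since $\operatorname{osc}\delta_{C_j}\le tw_{\omega'}$, it follows that $u_j/u_{j-1}\le R_{\omega'}$. Multiplying over $j$ proves (8).

At a root, $\mathbb E[e^F\mid Y_A=a]=e^{\delta_A(a)}u(a)$ in the original model. Hence $\max q_A/\min q_A\le e^{tw_A}Q_{(A)}=R_{(A)}$. □

## 4 Gradient Boosting for CRF

Lemma 2.1 and Theorem 3.1 together prove our main result.

**Theorem 4.1 (Global bound).** *Take any CRF, any set $\mathcal U$ of factors and any scales, and define $N_A$ by (6). Then (4) and (5) hold for every update. In particular,*

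$$l(\phi+\delta)\le l(\phi)+\sum_{i=(A,a)}\Big[g_i\delta_i+\tfrac12h_i\Psi_A(2|\delta_i|)\Big].\tag{10}$$

**Theorem 4.2 (Optimality).** *Fix a tree, numbers $\theta_e\in[0,1)$ on its edges, and scales $w_v>0$, with $\mathcal U$ the set of nodes. There are two-label CRFs $P_p$, $0<p<1$, with $\theta_{v\to s}=\alpha_{v,s}=\theta_e$ in both directions of every edge $e=\{v,s\}$, and with the following property. For every $t>0$, the update $\delta_{(v,1)}=-\delta_{(v,0)}=tw_v/2$ makes the ratio of the two sides tend to $1$ as $p\to0$, in both (4) and (5).*

So, in a bound of either form that depends only on the tree and its rates, no $\Psi_v$ can be lowered at any point without raising another.

The next theorem describes when a quadratic model is reliable. For unit scales, define $m_\omega=\sum_{\omega'}(w_{\omega'}+\theta_{\omega'}m_{\omega'})$, where the sum is over the children of $\omega$. Then $\nu_A=1+m_{(A)}$. Let $\Gamma$ be the largest of the numbers $\nu_A$ and $m_\omega$, over $A\in\mathcal U$ and walks starting in $\mathcal U$. For node updates or edge updates on a tree, $\Gamma=\max_A\nu_A$, because each $m_\omega$ is part of the sum defining some $\nu_A$.

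**Theorem 4.3 (Range of the quadratic model).** *Use unit scales.*

*(a) Suppose $\mathcal U$ contains all singleton factors, or all other factors. Then*

$$M_A(t)-1\le\nu_At\,(1+8\Gamma^2t)\qquad\text{for }0\le t\le\frac1{4\Gamma^2},\tag{11}$$

$$\Big|\rho(\delta)-\tfrac12\delta^T\mathbf H\delta\Big|\le16\,\Gamma^2\sum_{i=(A,a)}\nu_Ah_i|\delta_i|^3\qquad\text{for }\|\delta\|_\infty\le\frac1{8\Gamma^2}.\tag{12}$$

*(b) The order $\Gamma^{-2}$ of this radius is optimal. For every $0<\eta\le1/2$, there are CRFs on binary trees with $n\to\infty$ and $\Gamma\le3/(2\eta)$, and node updates with $\|\delta\|_\infty=2\eta^2$, for which $\rho(\delta)$ exceeds the quadratic term of (1) by a factor exponential in $n$. The same happens at every fixed step size on $b$-ary trees with constant rate $\theta$, if $b\ge2$ and $1/b\le\theta<1$.*

Theorems 4.2 and 4.3 are proved in Appendices C and D. Inequality (12) turns *any* bound on the Hessian into a finite-step bound. This includes the exact row sums, which [6] computes by brute force.

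Algorithm 1 minimizes the bound (10), with unit scales, over a class $\mathcal F$ of updates. Parameter sharing is part of the definition of $\mathcal F$. Nodes and edges may be updated together.

**Algorithm 1** Gradient boosting with the global bound. Fix $0<\epsilon\le1$ and repeat:

1. For each example, compute $g_i$, $h_i$ and the mixing rates.
2. Choose $\delta\in\mathcal F$ minimizing
$$\tilde L(\delta)=\sum_{\mathcal D}\sum_{i=(A,a)}\Big[g_i\delta_i+\tfrac12h_i\Psi_A(2|\delta_i|)\Big]+\Omega(\phi+\delta)-\Omega(\phi).$$
3. Set $\phi\leftarrow\phi+\epsilon\delta$.

**Relation to the Hessian Bound** Use unit scales. Since $\Psi_A(s)=\nu_As^2/2+O(s^3)$, the quadratic term of (10) is that of (1) with $2\nu_A$ in place of $\gamma_i$. On a tree, $\nu_A$ is a sum of products of rates along outward paths. Each such product appears in the formula for $\gamma_i/2$ in [6, Eqs. (13), (14)], with $\alpha$ in place of $\theta$. Hence $2\nu_A\le\gamma_i$.

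The diagonal dominance condition of [6] also follows, now on every factor graph. Take $\delta_j=t\operatorname{sign}\mathbf H_{ij}$ in (15) below and let $t\to0$. This gives $\sum_j|\mathbf H_{ij}|\le2\nu_Ah_i$.

The quadratic term of (5) is $\frac12\sum_A\nu_A\operatorname{Var}\delta_A$. It is at most that of (4), because

$$\operatorname{Var}\delta_A=\sum_{\{a,a'\}}p_{(A,a)}p_{(A,a')}\big(\delta_A(a)-\delta_A(a')\big)^2\le2\sum_ah_{(A,a)}\delta_A(a)^2.$$

**Time Complexity** On a tree, (7) becomes a recursion on directed edges:

$$R_{v\to s}=e^{tw_{vs}}\Big(1-\theta_{v\to s}+\theta_{v\to s}\,e^{tw_s}\prod_{u\sim s,\ u\ne v}R_{s\to u}\Big).\tag{13}$$

For unit scales, two sweeps give $M_A(t)$ for all $A$ in $O(n)$ operations per value of $t$. The rates $\theta$ cost $O(nK^3)$. The larger rates $\alpha$ cost $O(nK^2)$, the same as inference.

A single value of $t$ already yields a rigorous quadratic surrogate. By convexity, $M_A(s)-1\le s(M_A(r)-1)/r$ for $0\le s\le r$. Therefore (1) holds *with no remainder* for

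$$\gamma_i=2\big(M_A(r)-1\big)/r,\qquad\|\delta\|_\infty\le r/2.\tag{14}$$

On a loopy pairwise graph, use the rates of Lemma 3.1(b) in (13). Suppose numbers $R_{v\to s}\ge1$ satisfy (13) with "$\ge$" in place of equality. By induction on (7), $R_\omega\le R_{v\to s}$ for each walk that enters its last edge $\{v,s\}$ from $v$. Such numbers therefore bound every $M_A(t)$, and they can be checked in linear time. The algorithm still needs the marginals, and we do not address approximate inference.

**Convergence Analysis** Identify an update with its vector of values on $\mathcal D$, and let $g$ collect the gradients of all examples. Assume that $\mathcal F$ is closed under multiplication by real scalars and that the minimum in step 2 is attained. For $\Omega=0$, both assumptions hold for regression trees with a bounded number of leaves. Let $L_k$ be the objective after $k$ rounds, and let $E_k=\sum_{\mathcal D}\sum_vP(Y_v\ne y_v)$ be the expected number of wrong labels at that point.

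**Theorem 4.4.** *Algorithm 1 has the following properties.*

*(a) If $\epsilon=1$ or $\Omega$ is convex, then $L_k$ is nonincreasing.*

*(b) If $\Omega=0$, then $L_k$ tends to the infimum of $L$ over $\phi^{(0)}+\operatorname{span}\mathcal F$, whether or not it is attained.*

*(c) Let $\Omega=0$, let $\mathcal U$ contain all singletons, and let $\beta>0$. Suppose that in each round $\Gamma\le\bar\Gamma$ for every example, and some $f\in\mathcal F$ has $\|f\|_\infty\le1$ and $-\langle g,f\rangle\ge\beta\|g\|_1$. Then*

$$\sum_{k<T}E_k\le\frac{L_0}\kappa,\qquad L_T\le e^{L_0-\kappa T},\qquad\text{where }\kappa=\epsilon\min\Big\{\frac{\beta^2}{4\bar\Gamma},\frac\beta{16\bar\Gamma^2}\Big\}.$$

Starting from $\phi=0$, part (c) bounds the expected fraction of wrong labels, averaged over $T$ rounds, by $\ln K/(\kappa T)$. This has no explicit dependence on $n$.

*Proof.* (a) By Theorem 4.1, and by convexity when $\epsilon<1$,

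$$L_{k+1}-L_k\le\tilde L(\epsilon\delta)\le\epsilon\tilde L(\delta)\le\epsilon\tilde L(0)=0.$$

(b) Since $L\ge0$, the minimum of $\tilde L$ tends to zero along the iterations. Fix $f\in\mathcal F$. The variables $N_A$ are bounded by the number of walks. So $\tilde L(sf)\le s\langle g,f\rangle+Cs^2$ for $|s|\le1$, with $C$ independent of the round. It follows that $\langle g,f\rangle\to0$.

Pass to a subsequence along which the model distribution of each example converges, and write $P^*$ for the limits. Then $\sum_{\mathcal D}(\mathbb E_{P^*}F-F(y))=0$ for every update in $\operatorname{span}\mathcal F$. Consequently

$$L(\phi)-\sum_{\mathcal D}\mathrm{KL}(P^*\|P_\phi)$$

is constant on $\phi^{(0)}+\operatorname{span}\mathcal F$. The divergences are nonnegative and tend to zero along the subsequence. Together with (a), this proves (b).

(c) Put $s=\min\{\beta/(4\bar\Gamma),1/(16\bar\Gamma^2)\}$. By (11), $\frac12\Psi_A(2s)\le2\bar\Gamma s^2$. Also $h_i\le|g_i|$ and $\|g\|_1\ge2E_k$. Thus

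$$\tilde L(sf)\le(-\beta s+2\bar\Gamma s^2)\|g\|_1\le-\beta sE_k,$$

and so $L_{k+1}\le L_k-\kappa E_k$. Summing gives the first claim.

A union bound gives $E_k\ge\sum_{\mathcal D}(1-e^{-l})\ge1-e^{-L_k}$. The function $\ln(e^L-1)$ is concave, with derivative $1/(1-e^{-L})$. It therefore falls by at least $\kappa$ in each round, which gives the second claim. □

The same proof applies to the quadratic surrogate (14). Any fixed $r>0$ works in (a) and (b), and $r=1/(8\bar\Gamma^2)$ works in (c).

## 5 Related Work

The closest work is [6], from which we take the use of mixing rates to build an adaptive surrogate. Iterative scaling [9, 10, 15] gives global separable bounds of a similar exponential shape. Its exponent is the number of active features, which grows with $n$ even when the outputs are independent. The compactness argument in Theorem 4.4(b) follows [8, 10]. Jebara and Choromanska [12] give a global quadratic bound whose curvature matrix is dense in general. Zozoulenko et al. [23] obtain global convergence of Newton boosting through gradient regularization, without treating dependent outputs.

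Covariance bounds of the kind behind (1) are now studied as spectral independence; see [7] for trees. When such bounds hold under *all* external fields, they imply entropic independence [2], whose dual form is a global Hölder inequality. On trees, our hypothesis concerns only the current model. Shao and Shi [21] obtain a different kind of control over finite perturbations, namely zero-free regions, from coupling independence.

Inequality (5) extends Bennett's bound [3], stated in terms of ranges, to dependent variables. Variance-sensitive bounds for Markov chains appear in [13, 17, 19, 20], and bounded-difference inequalities for Markov trees and random fields in [5, 14]. The results based on spectral gaps use different hypotheses and are not implied by ours. We know of no earlier bound that gives the exact worst case in terms of total variation rates on every tree and at every step size.

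Several ingredients have clear precedents. Changing a label one factor at a time comes from the self-avoiding walk method of Weitz [22] and its multi-spin versions. Comparison with percolation, and the coefficient $\pi_s$, come from van den Berg and Maes [4]. The coefficient $\tanh(\Delta/4)$ is Birkhoff's; see [18] for a recent use in spin systems. The clipping path in Appendix A is that of serial cost sharing [11]. Chains that either copy or resample their state serve as extremal examples in León and Perron [16]. The scale $\Gamma^{-2}$ for cluster sizes goes back to Aizenman and Newman [1].

## 6 Examples

The following examples are analytical; we report no experiments. All concern node updates.

**Chains** Suppose all rates in both directions are at most $\theta$. If $\theta e^t<1$, then $R=(1-\theta)/(1-\theta e^t)$ bounds the solution of (13). The function $\Psi_v(s)/s^2$ is nondecreasing. So if $\operatorname{osc}\delta_v\le r<\ln(1/\theta)$ for all $v$, inequality (5) gives

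$$\ln\mathbb Ee^{F-\mathbb EF}\le\frac{\sum_v\operatorname{Var}\delta_v}{r^2}\int_0^r\Big[e^t\Big(\frac{1-\theta}{1-\theta e^t}\Big)^2-1\Big]dt.$$

This needs neither stationarity nor a lower bound on the marginals. Letting $n\to\infty$ in Theorem 4.2 shows that the coefficient is best possible for every such $r$ and $\theta$.

**Smaller Quadratic Terms** Take a chain with $K\ge3$, zero node potentials and edge potentials $-\lambda\mathbf 1(y_v=y_s)$, where $\lambda\ge0$. As $\lambda\to\infty$, the rates $\alpha$ tend to $1$, and the weights of [6] grow to at least $2n$. In contrast, $\theta\le1/(K-1)$, so $2\nu_v\le2K/(K-2)$.

Scales give a further gain. On a star with $d$ leaves and all rates $d^{-1/2}$, unit scales give $\nu=1+\sqrt d$ at the center. Giving the center scale $\sqrt d$ makes every $\nu_v$ less than $3$.

**Loopy Models** Take a pairwise model with maximum degree $d$ and rates at most $\theta<1/(d-1)$. Summing a geometric series gives

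$$\Gamma\le\frac{1+\theta}{1-(d-1)\theta}.$$

For $d\ge3$, Theorem 4.3(b) shows that $1/(d-1)$ is the exact threshold for a bound of this kind that is independent of $n$.

Strong interactions are allowed when the node potentials are confident. Suppose the edge potentials have oscillation at most $J$, and each node potential favors one label by a margin $\lambda$. Then $\pi_s\le(K-1)e^{dJ-\lambda}$, so the condition on $\theta$ holds for any $J$ once $\lambda$ is large enough.

## 7 Conclusion

Mixing rates control the loss of a CRF for finite steps, through the size distribution of a percolation cluster. The resulting bound is separable, adaptive and valid on every factor graph, and it yields a convergent boosting algorithm. We have proved optimality for node updates on trees with symmetric rates. The optimal bounds for edge updates, and for a given loopy graph, are not determined here.

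# Supplementary Material

## A Proof for Lemma 2.1

Since $\mathbb Eq_A=1$, we have $\min q_A\le1$. So the conclusion of (3) implies $\operatorname{osc}q_A\le M_A(tw_A)-1$. For $i=(A,a)$ and any function $f$ of $Y_A$,

$$|\operatorname{Cov}(\mu_i,f)|=h_i\,\big|f(a)-\mathbb E[f\mid Y_A\ne a]\big|\le h_i\operatorname{osc}f.$$

Differentiating (2) gives $\partial_i\rho=\operatorname{Cov}(\mu_i,q_A)$. Hence, under the premise of (3),

$$|\partial_i\rho(\delta)|\le h_i\big(M_A(tw_A)-1\big).\tag{15}$$

**Proof of (4).** Let $\delta^t$ be obtained by clipping each $\delta_{(A,a)}$ to $[-tw_A,tw_A]$. This piecewise linear path runs from $0$ to $\delta$, and $\operatorname{osc}\delta_C^t\le2tw_C$ for all $C$. Coordinate $i$ moves at speed $w_A$ until $t=|\delta_i|/w_A$ and then stops. By (15),

$$\rho(\delta)\le\sum_ih_i\int_0^{|\delta_i|/w_A}\big(M_A(2tw_A)-1\big)w_A\,dt=\frac12\sum_ih_i\Psi_A(2|\delta_i|).$$

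**Proof of (5).** Put

$$\chi_A(s)=\frac{\Psi_A(s)}{s^2}=\sum_{j\ge0}\frac{\mathbb E[N_A^{j+1}]\,s^j}{(j+2)!}.$$

On $[0,\infty)$ this function is smooth, nondecreasing and at least $1/2$. Let $\Lambda(\delta)$ be the right side of (5). Adding a constant to $\delta_A$ changes neither $\rho$ nor $\Lambda$, so we work in the space of updates with $\mathbb E\delta_A=0$ for all $A$.

Fix $\eta>0$. On this space, $\rho\le\sum_A\operatorname{osc}\delta_A$ grows at most linearly. On the other hand, $\Lambda\ge\frac12\sum_A\operatorname{Var}\delta_A$ grows at least quadratically, because all $p_i>0$. So $\rho-(1+\eta)\Lambda$ attains its maximum at some $\delta$. We show that $\delta=0$.

Suppose not. Choose $A\in\mathcal U$ maximizing $\operatorname{osc}\delta_A/w_A$, and put $s=\operatorname{osc}\delta_A>0$. Applying (3) with $t=s/w_A$ gives $\operatorname{osc}q_A\le M_A(s)-1$.

Let $X_+$ and $X_-$ be the sets on which $\delta_A$ is largest and smallest. Let $p_+$ and $p_-$ be their probabilities, and put $c=1/p_++1/p_-$. Perturb $\delta_A$ in the mean-zero direction

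$$\mathbf 1_{X_-}/p_--\mathbf 1_{X_+}/p_+.$$

The right derivatives in this direction are

$$\rho'=\mathbb E[q_A\mid X_-]-\mathbb E[q_A\mid X_+]\ge-(M_A(s)-1),\qquad(\operatorname{Var}\delta_A)'=-2s,\qquad(\operatorname{osc}\delta_A)'=-c.$$

By Cauchy–Schwarz,

$$c\operatorname{Var}\delta_A\ge c\big[p_+(\max\delta_A)^2+p_-(\min\delta_A)^2\big]\ge s^2.$$

Therefore

$$\Lambda'=-2s\chi_A(s)-c\operatorname{Var}(\delta_A)\chi_A'(s)\le-2s\chi_A(s)-s^2\chi_A'(s)=-(M_A(s)-1).$$

The right derivative of $\rho-(1+\eta)\Lambda$ is thus at least $\eta(M_A(s)-1)>0$, which contradicts maximality. So the maximum is at $0$, and $\rho\le(1+\eta)\Lambda$ everywhere. Let $\eta\to0$. □

## B Proof for Lemma 3.1

(a) The set $D_\omega$ is connected, contains $v$ and omits $s$. It therefore lies on $v$'s side of the edge. No factor on $s$'s side is deleted or frozen, and only the edge $\{v,s\}$ joins the two sides. Hence $P^c=P(Y_s\mid Y_v=c)$ in every cavity model. The comparison with $\alpha$ follows from $\|P-P'\|_{tv}=1-\sum_j\min\{P(j),P'(j)\}$.

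(b) The function $\ln(P^c/P^{c'})$ has oscillation at most $\Delta_{vs}$. So the log-odds of any nontrivial event under the two laws differ by at most $\Delta_{vs}$. Over an interval of that length, the logistic function increases by at most $\tanh(\Delta_{vs}/4)$. This proves the first bound.

For the second, every factor containing $s$ is present once $\{v,s\}$ is restored. So $P^c$ and $P^{c'}$ are both mixtures of conditional laws of $Y_s$ given its neighbors. Convexity of total variation gives the bound $\pi_s$. □

## C Proof for Theorem 4.2

Keep each edge $e$ independently with probability $\theta_e$. Independently give each cluster the label $1$ with probability $p$, and the label $0$ otherwise.

Viewed from any root, this is a Markov chain on the tree. Each node copies its parent with probability $\theta_e$ and otherwise draws a new Bernoulli($p$) label. All configurations have positive probability, so this is a CRF, and its rates are as stated.

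For a cluster $S$, write $w(S)=\sum_{v\in S}w_v$. Up to an additive constant, $F=t\sum_vw_vY_v$. Hence

$$\rho(\delta)=\ln\mathbb E\prod_S\big(1+p(e^{tw(S)}-1)\big)-pt\,w(V)=p\,\mathbb E\sum_S\big(e^{tw(S)}-1-tw(S)\big)+O(p^2).$$

Divide the term of each cluster $S$ among its nodes in the proportions $w_v/w(S)$. If $S$ is the cluster of $v$, then $w(S)/w_v$ has the law of $N_v$. Thus

$$\rho(\delta)=p\sum_v\Psi_v(tw_v)+O(p^2).\tag{16}$$

The right sides of (4) and (5) both equal $p(1-p)\sum_v\Psi_v(tw_v)$. □

## D Proof for Theorem 4.3

Sums over $\omega'$ range over the children of $\omega$. Put $\iota_\omega=\mathbf 1(B_\omega\ne\emptyset)$, and define $o_\omega=\sum_{\omega'}\theta_{\omega'}(\iota_{\omega'}+o_{\omega'})$.

We first check that $o_\omega\le m_\omega$. Run the percolation below $\omega$, treating $\omega$ as reached and open. Then $m_\omega$ is the expected number of reached strict descendants that end in $\mathcal U$. Likewise, $o_\omega$ is the expected number that are reached, are open and have a nonempty block. A descendant of the second kind ends in a non-singleton factor, and it has a reached child that ends in a singleton. Under either assumption on $\mathcal U$, this gives an injection from the second kind into the first.

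**Proof of (11).** Fix $t\le1/(4\Gamma^2)$ and put $x_\omega=\ln Q_\omega$. We show by induction that

$$x_\omega\le tm_\omega+4\Gamma^2t^2o_\omega,\quad\text{and hence}\quad x_\omega\le2\Gamma t\le\tfrac12.\tag{17}$$

Childless walks have $x_\omega=0$. For other walks, use (7) and the inequality $e^x-1\le x+x^2$ on $[0,1]$ to get

$$x_\omega\le\sum_{\omega'}\big(tw_{\omega'}+\theta_{\omega'}x_{\omega'}+\theta_{\omega'}x_{\omega'}^2\big).$$

The induction hypothesis gives $x_{\omega'}^2\le4\Gamma^2t^2\iota_{\omega'}$, and (17) follows from the recursions for $m$ and $o$.

At a root, $z=\ln M_A(t)=t+x_{(A)}$ satisfies

$$z\le\nu_At(1+4\Gamma^2t)\le2\nu_At\le\tfrac12.\tag{18}$$

Thus $M_A(t)-1\le z(1+z)\le\nu_At(1+4\Gamma^2t)(1+2\Gamma t)\le\nu_At(1+8\Gamma^2t)$.

**Proof of (12).** Suppose $\operatorname{osc}\delta_C\le tw_C$ for all $C$, with $t$ as above. In a cavity model at $\omega$, let $u$ be as in (8), and put $\lambda(b)=\mathbb E[F\mid Y_{B_\omega}=b]$. Let $e_\omega$ be the maximum of $\operatorname{osc}(\ln u-\lambda)$ over cavity models. It vanishes for childless walks.

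Use the hybrids from Theorem 3.1. Let $\lambda_j$ be the mean of $F$ in hybrid $j$, and let $\tilde\lambda$ be the function $\lambda$ of the cavity model at $\omega'=(\omega,C_j)$. Write

$$\mathcal K(P,X)=\ln\mathbb E_Pe^X-\mathbb E_PX,\qquad X_c=\delta_{C_j}(c,\cdot)+\ln\tilde u.$$

By (9),

$$\ln u_j-\lambda_j=\mathcal K(P^c,X_c)+\mathbb E_{P^c}[\ln\tilde u-\tilde\lambda].$$

The same formula holds for $j-1$ with $c'$ in place of $c$. The last terms of the two formulas differ by at most $\theta_{\omega'}e_{\omega'}$. For the $\mathcal K$ terms there are two cases.

- Suppose $w_{\omega'}=1$. By (8) and (17), both $X_c$ and $X_{c'}$ have oscillation at most $3\Gamma t$. By Jensen's inequality and Hoeffding's lemma, $0\le\mathcal K(P,X)\le(\operatorname{osc}X)^2/8$. So the two terms differ by at most $2\Gamma^2t^2$.

- Suppose $w_{\omega'}=0$. Then $X_c=X_{c'}=X$, with $\operatorname{osc}X\le x_{\omega'}$. Along the segment $P_s$ from $P^{c'}$ to $P^c$, the derivative of $\mathcal K(P_s,X)$ is
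$$(\mathbb E_{P^c}-\mathbb E_{P^{c'}})\big[e^X/\mathbb E_{P_s}e^X-X\big].$$
As a function of the value of $X$, the bracket has slope at most $e^{x_{\omega'}}-1$ in absolute value. So the two terms differ by at most $\theta_{\omega'}x_{\omega'}(e^{x_{\omega'}}-1)\le6\Gamma^2t^2\theta_{\omega'}\iota_{\omega'}$.

Summing over $j$ gives

$$e_\omega\le\sum_{\omega'}\big(\theta_{\omega'}e_{\omega'}+2\Gamma^2t^2w_{\omega'}+6\Gamma^2t^2\theta_{\omega'}\iota_{\omega'}\big).$$

By induction, $e_\omega\le\Gamma^2t^2(2m_\omega+6o_\omega)\le8\Gamma^2t^2m_\omega$.

At a root, this says that $\operatorname{osc}(\ln q_A-\mathbb E[F\mid Y_A])\le8\Gamma^2t^2\nu_A$. Also $|\ln q_A|\le z$, so (18) gives $0\le q_A-1-\ln q_A\le z^2\le4\Gamma^2t^2\nu_A$. Therefore

$$\Big|\partial_i\Big(\rho-\tfrac12\delta^T\mathbf H\delta\Big)\Big|=\big|\operatorname{Cov}\big(\mu_i,\ q_A-\mathbb E[F\mid Y_A]\big)\big|\le12\Gamma^2t^2\nu_Ah_i.$$

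Now integrate along the clipping path of Appendix A. At clipping level $s\le1/(8\Gamma^2)$ we may take $t=2s$. Coordinate $i$ then contributes at most

$$\int_0^{|\delta_i|}48\Gamma^2\nu_Ah_is^2\,ds=16\Gamma^2\nu_Ah_i|\delta_i|^3.$$

**Proof of (b).** Take the models of Theorem 4.2 on the complete $b$-ary tree of depth $D$, with constant rate $\theta$. At the root of this tree, $M(t)=G_D$, where

$$G_0=e^t,\qquad G_k=e^t(1-\theta+\theta G_{k-1})^b.$$

We show that $G_k\to\infty$ in both cases of the statement.

In the first case, take $b=2$, $\theta=(1-\eta)/2$ and $t=2\eta^2$. Then

$$\Gamma\le1+\sum_{k\ge1}3\cdot2^{k-1}\theta^k\le\frac3{2\eta}.$$

The arithmetic–geometric mean inequality gives $G_k\ge4\theta(1-\theta)e^tG_{k-1}=(1-\eta^2)e^{2\eta^2}G_{k-1}$. This factor exceeds $1$ for $0<\eta\le1/2$.

In the second case, $b\theta\ge1$ and $t>0$ is arbitrary. The weighted form of the same inequality gives $G_k\ge e^tG_{k-1}^{b\theta}\ge e^tG_{k-1}$.

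In both cases, put $a=\theta^{b/(b-1)}$. From $G_k\ge(\theta G_{k-1})^b$ we get $aG_k\ge(aG_{k-1})^b$. Since $aG_k>1$ eventually, there is $c>0$ such that $G_D\ge e^{cn}$ for all large $D$.

Take $\delta_{(v,1)}=-\delta_{(v,0)}=t$. By (16),

$$\lim_{p\to0}\rho(\delta)/p\ge\Psi_{\rm root}(2t)\ge t(G_D-1).$$

The quadratic term of (1) is at most $pt^2$ times a polynomial in $n$. Choosing $p$ small enough for each $n$ proves the claim. □
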